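# Double Descent in the Calibration Risk of Histogram Binning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Histogram binning is usually explained by a trade-off: more bins give a sharper but less calibrated classifier. For uniform-mass binning (UMB) with $B$ bins and $n$ samples, this account rests on upper bounds of order $B/n$ for the calibration risk and $1/B^2$ for the sharpness risk. We ask whether the risks themselves behave this way, and show that they do not. Bins with equal empirical frequencies issue the same forecast, so their errors average out. We determine the calibration risk up to a factor $1+o(1)$ for every monotone calibration curve with nondeterministic labels and all $n^{\gamma}\le B\le n^{1-\gamma}$. For smooth curves onto $[0,1]$, it rises until $B\asymp n^{1/2}$, falls back to order $n^{-2/3}$ at $B\asymp n^{2/3}$, and then rises again. The sharpness risk is smallest at $B\asymp n^{2/5}$, and beyond that point it violates the previously stated bound. We also find the order of the best-case calibration risk and of the worst-case sharpness risk. Finally, for $B\gg\sqrt n$, the share of the total risk due to lost sharpness equals, on logarithmic average, the dimension of the law of the true probabilities.

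## 1 Introduction

A probabilistic classifier should be calibrated, so that its forecasts match observed frequencies, and sharp, so that they are informative. Post hoc recalibration pursues the first property at some cost to the second. Sun, Song and Hero [SSH23] quantify the two goals by a calibration risk and a sharpness risk, whose sum is the excess mean squared error. For UMB, their bound on the first increases with the number of bins and their bound on the second decreases.

Both risks are defined by conditioning on the *forecast*, whereas the usual analysis conditions on the *bin*. These differ, because a bin with $m$ binary labels can report only $m+1$ values. Once $B$ exceeds $m\approx n/B$, most bins must share their forecast with other bins.

In this paper we ask how the total risk is really divided between calibration and sharpness. We give a formula for the division and show that the familiar trade-off reverses over a polynomial range of $B$.

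### 1.1 Related work

**Histogram binning.** UMB is due to Zadrozny and Elkan [ZE01]. Kumar, Liang and Ma [KLM19] bound the sharpness lost by binning and observe that merging forecasts can only lower the calibration error. Gupta and Ramdas [GR21] obtain the distribution-free calibration bound $\tilde O(B/n)$ from a Markov property of order statistics, which we also use. The closest work is [SSH23], whose definitions and assumptions we adopt. These papers give upper bounds on the risks. Lower bounds on the total risk do not transfer to the calibration risk, as Li and Yang [LY26] point out.

**Ties among forecasts.** Gupta and Ramdas [GR21, Appendix C.2] note that their marginal guarantee needs distinct bin values. They enforce this by a small perturbation and expect ties to be rare in practice. Rossellini et al. [RBRS26] count the distinct values that averaging methods can produce from binary labels, and deduce a calibration bound for isotonic regression. We know of no earlier computation of the effect of ties on the risks of UMB.

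**Bayes risk and dimension.** Our formula involves the posterior mean of a binomial parameter, a basic object of empirical Bayes theory [Rob56]. Its link to Fisher information is a binomial version of the identities of Tweedie and Brown [Efr11, Bro71]. Wu and Verdú [WV11] relate the minimum mean squared error in Gaussian noise to information dimension. Our dimension theorem uses a weighted binomial analogue of that relation, proved by redundancy estimates of the kind in [HO97].

### 1.2 Contributions

First, we approximate the effect of ties by a single binomial experiment, with a finite-sample error bound that is uniform over monotone curves (Theorem 1). This gives the calibration risk to first order. It also gives the order of the best-case calibration risk and the worst-case sharpness risk (Theorem 2).

Second, for smooth curves onto $[0,1]$ we compute both risks with exact constants and locate transitions at $B\asymp n^{2/5}$, $n^{1/2}$ and $n^{2/3}$ (Theorem 3). The calibration risk is smaller than the known bound by a factor of up to $n^{1/3}$. The sharpness bounds in [SSH23, Theorem 1] fail for large $B$, although the bound there on the total risk remains valid.

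Third, we show that for $B\gg\sqrt n$ the division of the risk is governed by the dimension of the law of the true probabilities (Theorem 4).

### 1.3 Organization

Section 2 fixes the setting, and Section 3 isolates the contribution of ties. Section 4 gives the general formula, which Section 5 evaluates for smooth and rough curves. Section 6 works through an example, and Section 7 concludes. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

Let $m=\lfloor n/B\rfloor$, $L=\log n$ with $n\ge3$, and $\sigma^2(p)=p(1-p)$. We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ if also $b\lesssim a$. Implied constants are universal, except that they may depend on the distribution in Theorems 3 and 4.

A sequence of pairs $(n,B)$ with $n\to\infty$ is *admissible* if $n^\gamma\le B\le n^{1-\gamma}$ for some fixed $\gamma>0$. For random $R$ and deterministic $r>0$, we write $R\simeq r$ if $\mathbb E|R/r-1|\to0$.

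### 2.2 Calibration, sharpness and binning

Let $(X,Y)\sim P$ with $Y\in\{0,1\}$. Let $Z=f(X)\in[0,1]$ be the output of a fixed classifier, and put $h^*(z)=\mathbb E[Y\mid Z=z]$.

**Definition 1** (Risks [SSH23]). For a fixed map $h:[0,1]\to[0,1]$,
$$R^{\rm cal}(h)=\mathbb E\big(h(Z)-\mathbb E[Y\mid h(Z)]\big)^2,\qquad R^{\rm sha}(h)=\mathbb E\big(\mathbb E[Y\mid h(Z)]-h^*(Z)\big)^2 .$$
Their sum is the recalibration risk $R(h)=\mathbb E(h(Z)-h^*(Z))^2$.

**Definition 2** (UMB). Given $n$ IID pairs $(z_i,y_i)$, cut $[0,1]$ at the order statistics $z_{(\lfloor nb/B\rfloor)}$, $1\le b<B$, into right-closed intervals $I_1,\dots,I_B$. On $I_b$, the map $\hat h$ equals the average $\hat\mu_b$ of the labels in $I_b$.

From now on $R^{\rm cal}$, $R^{\rm sha}$ and $R$ denote the risks of $\hat h$, which are functions of the sample. The assumptions of [SSH23] are:

- **(A1)** The distribution function $F_Z$ is absolutely continuous.
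- **(A2)** $h^*$ is non-decreasing on the support of $Z$.
- **(A3)** $h^*(z_2)-h^*(z_1)\le K(F_Z(z_2)-F_Z(z_1))$ for $z_1\le z_2$.

We assume (A1) and (A2) throughout, and (A3) only where stated. Let
$$\Theta=h^*(Z),\qquad G=\text{the law of }\Theta,\qquad V=\mathbb E\,\sigma^2(\Theta).$$
Every probability measure $G$ on $[0,1]$ can occur: take $Z$ uniform and $h^*$ the quantile function of $G$.

## 3 Ties and the risk decomposition

Let $\pi_b=P[Z\in I_b]$ and $\mu_b=\mathbb E[Y\mid Z\in I_b]$. Let $\bar\mu_b$ be the $\pi$-weighted average of $\mu_c$ over the bins $c$ with $\hat\mu_c=\hat\mu_b$. Define the approximation error, the estimation error and the tie term by
$$A=\sum_b\pi_b\operatorname{Var}(\Theta\mid Z\in I_b),\qquad D=\sum_b\pi_b(\hat\mu_b-\mu_b)^2,\qquad T=\sum_b\pi_b(\mu_b-\bar\mu_b)^2 .$$

**Proposition 1** (Decomposition with ties).
$$R^{\rm cal}=D-T,\qquad R^{\rm sha}=A+T,\qquad R=A+D .$$

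Thus ties move the amount $T$ from one risk to the other. The terms $A$ and $D$ are the usual bias and variance of a histogram, so our question is the following.

**Problem 1.** Determine $T$, and determine $D-T$ to first order, including when $T$ cancels almost all of $D$.

## 4 Exact risks of uniform-mass binning

### 4.1 A binomial experiment

Every bin contains $m$ or $m+1$ sample points. The proportions of bins of these sizes are $\nu_{m+1}=n/B-m$ and $\nu_m=1-\nu_{m+1}$. Draw $\Theta\sim G$ and, independently, $N\in\{m,m+1\}$ with $\mathbb P[N=j]=\nu_j$. Then let
$$S\sim\operatorname{Bin}(N,\Theta),\qquad \hat\Theta=S/N,\qquad \Theta^\circ=\mathbb E[\Theta\mid\hat\Theta],\qquad q(x)=\mathbb P[\hat\Theta=x].$$
With $\psi(\lambda)=(1-e^{-\lambda})/\lambda$ and $\psi(0)=1$, define
$$
\begin{aligned}
\mathcal C&=\mathbb E(\hat\Theta-\Theta^\circ)^2,\\
\mathcal K&=\mathcal C+\mathbb E\big[(\Theta-\Theta^\circ)^2\,\psi(Bq(\hat\Theta))\big],\\
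\mathcal T&=\mathbb E\big[(\Theta-\Theta^\circ)^2\,\big(1-\psi(Bq(\hat\Theta))\big)\big].
\end{aligned}
$$
About $Bq(x)$ bins report the value $x$. They share a systematic error, caused by regression to the mean, which gives $\mathcal C$. Their remaining errors partly cancel, and $\psi$ is the fraction that survives.

### 4.2 Theoretical guarantees

**Theorem 1** (Risk formula). *There is a universal $c_0$ such that, if $m\ge c_0L^6$ and $\delta=L^3/\sqrt m$, then*
$$\mathbb E\,|R^{\rm cal}-\mathcal K|\lesssim\delta\Big(\mathcal K+\frac1{m+B}+\frac1{m^2}\Big)+\sqrt{\frac{\mathcal KL}n}+\frac Ln, \tag{1}$$
$$\mathbb E\,|R^{\rm sha}-A-\mathcal T|\lesssim\frac\delta m+\sqrt{\frac{\mathcal TL}n}+\frac Ln. \tag{2}$$

The curve may have jumps or flat parts, and $B$ need not divide $n$. The next result shows that the error in (1) is of lower order.

**Theorem 2** (Best and worst cases). *The following hold along any admissible sequence.*

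*(a) For each $v>0$, $R^{\rm cal}\simeq\mathcal K$ uniformly over all $P$ with $V\ge v$. Moreover,*
$$\mathcal K\gtrsim V^4\Big(\min\Big\{\frac Bn,\,n^{-2/3}\Big\}+\frac{B^2}{n^2}\Big). \tag{3}$$

*(b) This order is attained:*
$$\inf_{P:\,V\ge1/8}\mathbb E R^{\rm cal}\asymp\min\Big\{\frac Bn,\,n^{-2/3}\Big\}+\frac{B^2}{n^2}.$$

*(c) Over all $P$ satisfying (A3) with $K=1$,*
$$\sup_P\mathbb ER^{\rm sha}\asymp\frac1{B^2}+\frac Bn .$$

**Remark 1.** By (c), a sharpness bound of order $B^{-2}$ holds uniformly under (A3) exactly when $B=O(n^{1/3})$. By (a), if $V>0$, no admissible choice $B\ge n^{1/3}$ brings the calibration risk below order $n^{-2/3}$.

**Proof sketch of Theorem 1.** Given the bin boundaries, the bins report their values independently. The contribution of one value to $R^{\rm cal}$ is a squared sum divided by a random total weight. Lemma 4 expresses its mean through three moments. Since $h^*$ is monotone and binomial likelihoods are unimodal, these moments are close to those of the binomial experiment (Lemma 3). The Efron–Stein inequality then gives concentration. Appendix B has the full proof.

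## 5 Reversal of the trade-off

### 5.1 Smooth calibration curves

Consider the following condition, which holds if $h^*\circ F_Z^{-1}$ is $C^2$ with positive derivative on $[0,1]$.

- **(A4)** $G$ has a density $g$ that is positive and Lipschitz on an interval $[p_0,p_1]$ and zero elsewhere.

Define
$$\mathcal W=\frac1B\sum_{j=m}^{m+1}\int_{p_0}^{p_1}\sigma^2(p)\Big(1-e^{-\nu_jg(p)B^2/n}\Big)dp,\qquad J(g)=\int_{\{g>0\}}\frac{((\sigma^2g)')^2}{g}\,dp .$$

**Theorem 3** (Double descent). *Under (A4), along any admissible sequence,*
$$R^{\rm cal}\simeq\mathcal W+\mathcal C,\qquad R^{\rm sha}\simeq\frac1{12B^2}\int_{p_0}^{p_1}\frac{dp}{g(p)}+\frac{VB}n-\mathcal W .$$
*If $[p_0,p_1]=[0,1]$, then $\mathcal C\sim J(g)B^2/n^2$ with $0<J(g)<\infty$. Otherwise $\mathcal C\asymp(B/n)^{3/2}$.*

For $[p_0,p_1]=[0,1]$, the orders are as follows.

| Number of bins | $R^{\rm cal}$ | $R^{\rm sha}$ | Effect of adding bins |
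|---|---|---|---|
| $B\le n^{2/5}$ | $B/n$ | $1/B^2$ | sharper, less calibrated |
| $n^{2/5}\le B\le n^{1/2}$ | $B/n$ | $B^3/n^2$ | both worsen |
| $n^{1/2}\le B\le n^{2/3}$ | $1/B$ | $B/n$ | less sharp, better calibrated |
| $B\ge n^{2/3}$ | $B^2/n^2$ | $B/n$ | both worsen |

As a function of the bin size $n/B$, the calibration risk therefore descends, rises and descends again. If $[p_0,p_1]\ne[0,1]$, the last transition moves to $B\asymp n^{3/5}$, where $R^{\rm cal}$ has order $n^{-3/5}$.

**Comparison with [SSH23].** Theorem 1 there states that, with high probability, $R^{\rm sha}\le2/B$, and $R^{\rm sha}\le8K^2/B^2$ under (A3). Take $Z$ uniform and $h^*(z)=z$. By Theorem 3, along admissible sequences and with probability tending to one, the second bound fails for $B\gg n^{2/5}$ and the first for $B\gg n^{1/2}$. The proofs in [SSH23] identify conditioning on $\hat h(Z)$ with conditioning on the bin, and so they bound $A$. Since $R=A+D$, their total risk bound and their choice $B\asymp n^{1/3}$ are unaffected.

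**Remark 2** (Breaking ties). An arbitrarily small perturbation of the bin values, as in [GR21], makes $T=0$. The perturbed forecast is still within $L^2$ distance $\sqrt{R^{\rm cal}}$, plus the size of the perturbation, of the perfectly calibrated forecast $\mathbb E[Y\mid\hat h(Z)]$. Our improved rates therefore bound the distance from calibration [BGHN23] however ties are broken.

### 5.2 Rough calibration curves

For $B\gg\sqrt n$, Theorem 3 assigns almost all the risk to sharpness. For a constant curve, all of it is calibration risk. Dimension interpolates between these cases. The local dimension of $G$ at $p$ is
$$d(p)=\lim_{r\downarrow0}\frac{\log G([p-r,p+r])}{\log r},$$
when the limit exists.

**Theorem 4** (Sharpness share and dimension). *Suppose $0<\Theta<1$ almost surely. For each $m$, use $B_m$ bins and $n=mB_m$ samples, where $B_m/m\to\infty$ and $B_m=m^{O(1)}$. Let $\varrho_m=\mathbb ER^{\rm sha}/\mathbb ER$.*

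*(a) If $G$ is absolutely continuous, then $\varrho_m\to1$. If $G$ is discrete, then $\varrho_m\to0$.*

*(b) If $d(p)$ exists for $G$-almost every $p$, then*
$$\lim_{M\to\infty}\frac1{\log M}\sum_{m\le M}\frac{\varrho_m}m=\frac{\mathbb E[\sigma^2(\Theta)\,d(\Theta)]}{\mathbb E[\sigma^2(\Theta)]}.$$

For example, if $G$ is the Cantor distribution, the limit is $\log2/\log3$. Part (a) shows that $\mathbb ER^{\rm cal}=o(B/n)$ in this regime for every density $g$, with no smoothness assumption.

## 6 Numerical illustration

Let $G$ be uniform and let $B$ divide $n$. Then $q\equiv1/(m+1)$ and $\Theta^\circ=(S+1)/(m+2)$, so
$$\mathcal K=\frac1{3m(m+2)}+\frac{\psi(B/(m+1))}{6(m+2)},\qquad\mathcal T=\frac{1-\psi(B/(m+1))}{6(m+2)}.$$
In particular,
$$R^{\rm cal}\simeq\frac{1-e^{-B^2/n}}{6B}+\frac{B^2}{3n^2}.$$
The right side has a local maximum near $B=1.12\sqrt n$, and a local minimum of about $(4n)^{-2/3}$ near $B=(n^2/4)^{1/3}$.

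The table evaluates the leading terms at $n=10^6$, in units of $10^{-6}$. The entries are not simulations, and Theorem 1 does not certify their accuracy at this sample size.

| $B$ | 100 | 200 | 1000 | 6250 | 20000 |
|---|---|---|---|---|---|
| Calibration, ties ignored: $B/(6n)$ | 16.7 | 33.3 | 167 | 1042 | 3333 |
| Calibration: $\mathcal K$ | 16.6 | 32.7 | 106 | 39.4 | 136 |
| Sharpness, ties ignored: $1/(12B^2)$ | 8.33 | 2.08 | 0.083 | 0.0021 | 0.0002 |
| Sharpness: $1/(12B^2)+\mathcal T$ | 8.42 | 2.74 | 61.2 | 1002 | 3197 |

## 7 Discussion

The calibration–sharpness decomposition of UMB differs from its variance–bias decomposition by the tie term, which one binomial experiment describes. For a fixed smooth curve, this term is negligible at the risk-minimizing choice $B\asymp n^{1/3}$. For larger $B$, it first dominates the sharpness risk and then cancels most of the calibration risk.

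Several cases remain open. Theorem 1 requires polylogarithmically many points per bin, and its proof uses monotonicity. It would also be natural to study multiclass binning, where the number of possible forecasts is a higher power of the bin size.

## A Proof of Proposition 1

On $I_b$ we have $\mathbb E[Y\mid\hat h(Z)]=\bar\mu_b$. Write $\Theta-\bar\mu_b=(\Theta-\mu_b)+(\mu_b-\bar\mu_b)$ and square. The cross term has mean zero within each bin, so $R^{\rm sha}=A+T$. Similarly, write $\hat\mu_b-\mu_b=(\hat\mu_b-\bar\mu_b)+(\bar\mu_b-\mu_b)$. The cross term has mean zero within each group of tied bins, so $D=R^{\rm cal}+T$. ∎

## B Proof of Theorem 1

Replacing $Z$ by $F_Z(Z)$, we may assume that $Z$ is uniform and $\Theta=\eta(Z)$ with $\eta$ non-decreasing. Let $n_b$ be the size of bin $b$, and put $w_b=B\pi_b$ and $\varepsilon=\sqrt{L/m}$. Choosing $c_0$ large makes $\delta$ and $\varepsilon$ as small as needed. We write $\mathbb E_*$ and $\operatorname{Var}_*$ for moments given the bin boundaries.

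Given the boundaries, the interior points of the bins are independent and uniform on their bins. This is the Markov property of order statistics; see [GR21, Section 3.1]. Hence the label counts $n_b\hat\mu_b$ are conditionally independent, and
$$n_b\hat\mu_b\sim\operatorname{Bin}(n_b-1,\mu_b)+\operatorname{Bernoulli}(\eta_b) \tag{4}$$
with independent summands. Here $\eta_b$ is the value of $\eta$ at the right endpoint of $I_b$ for $b<B$, and $\eta_B=\mu_B$. Monotonicity gives $\eta_b\ge\mu_b$ and $\sum_b(\eta_b-\mu_b)\le1$.

### B.1 High-probability regularity of the bins

**Lemma 1.** *There is an event $\Omega$, determined by the boundaries and of probability $1-O(n^{-10})$, on which $\max_b|w_b-1|\lesssim\varepsilon$ and, for every run $\mathcal I$ of consecutive bins and $j\in\{m,m+1\}$,*
$$\Big|\sum_{b\in\mathcal I,\,n_b=j}w_b-\nu_j\sum_{b\in\mathcal I}w_b\Big|\lesssim1+\varepsilon^2\nu_j\sum_{b\in\mathcal I}w_b .$$

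*Proof.* The vector $(\pi_b)$ has the law of $(\Gamma_b/\sum_c\Gamma_c)$, where the $\Gamma_b$ are independent Gamma variables with shapes $n_1,\dots,n_{B-1},n_B+1$. A Gamma variable of shape $a$ equals $a+O(\sqrt{aL}+L)$ except with probability $n^{-12}$. Apply this to the $O(n^2)$ sums of $\Gamma_b$ over runs, and over the bins of one size in a run. The first claim follows at once.

Exactly $\lfloor\nu_{m+1}b\rfloor$ of the first $b$ bins have size $m+1$. A run of $\ell$ bins thus contains $\nu_j\ell+O(1)$ bins of size $j$. Their Gamma sum is $m\nu_j\ell+O(m+\nu_j\ell L)$, because $\sqrt{(\nu_j\ell+1)mL}\le m+(\nu_j\ell+1)L$. Likewise, the sum over the whole run is $m\ell+O(m+\ell L)$. Subtract $\nu_j$ times the latter from the former, divide by $\sum_c\Gamma_c/B\asymp m$, and use $\ell\asymp\sum_{b\in\mathcal I}w_b$. ∎

We work on $\Omega$, whose complement contributes only $O(n^{-10})$ to expectations. The oscillations of $\eta$ over the bins sum to at most one, so
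$$A\lesssim1/B,\qquad\text{and under (A3)}\quad A\le K^2\sum_b\pi_b^3\lesssim K^2/B^2. \tag{5}$$
By (4), $\mathbb E_*(\hat\mu_b-\mu_b)^2=\sigma^2(\mu_b)/m+O(m^{-2})$. Since $\sum_b\pi_b\sigma^2(\mu_b)=V+A$,
$$\mathbb E_*D=V/m+O(m^{-2}+n^{-1}). \tag{6}$$

### B.2 Moments attached to one forecast value

Let $\beta_{j,k}(p)=\binom jkp^k(1-p)^{j-k}$, and let $\operatorname{kl}(y,p)$ be the relative entropy between Bernoulli laws. For $x\in[0,1]$, put $s=s(x)=\sqrt{1+m\sigma^2(x)}\in[1,\sqrt m]$.

**Lemma 2.** *There is a universal $c>0$ such that, if $|j-m|\le1$ and $|k-mx|\le2$, then*
$$\beta_{j,k}(p)\lesssim s^{-1}\exp(-cm|p-x|/s).$$

*Proof.* Assume $0\le k\le j$, as otherwise $\beta_{j,k}=0$. Since $|k/j-x|\lesssim1/m$ and $s(k/j)\asymp s(x)$, we may take $x=k/j$. Then $\beta_{j,k}(p)=\beta_{j,k}(x)e^{-j\operatorname{kl}(x,p)}$, and $\beta_{j,k}(x)\lesssim1/s$ by Stirling's formula. With $t=m|p-x|/s$,
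$$m\operatorname{kl}(x,p)=m\int_x^p\frac{u-x}{\sigma^2(u)}du\ge\frac{m(p-x)^2}{2(\sigma^2(x)+|p-x|)}\ge\frac{t^2}{2(1+t)}\ge\frac{t-1}2 .\qquad∎$$

Below, $x$ ranges over the $2m+1$ numbers $k/j\in[0,1]$ with $j\in\{m,m+1\}$. Only $0$ and $1$ have both denominators. Let $r_b(x)$ be the conditional probability that $\hat\mu_b=x$. For $i=0,1,2$, define
$$a_i(x)=\sum_bw_br_b(x)(\mu_b-x)^i,\qquad\alpha_i(x)=B\,\mathbb E\big[(\Theta-x)^i;\ \hat\Theta=x\big].$$
Then $\sum_xa_0=\sum_x\alpha_0=B$, $a_1^2\le a_0a_2$ and $\alpha_1^2\le\alpha_0\alpha_2$.

If $n_b=j$ and $x=k/j$, then (4) gives
$$r_b(x)=\eta_b\beta_{j-1,k-1}(\mu_b)+(1-\eta_b)\beta_{j-1,k}(\mu_b). \tag{7}$$
Thus $r_b(x)$ obeys the bound of Lemma 2 with $p=\mu_b$. Taking $\tau=c_1Ls/m$ for a large constant $c_1$, we obtain
$$a_2\le\tau^2a_0+O(n^{-10}),\qquad\alpha_2\le\tau^2\alpha_0+O(n^{-10}). \tag{8}$$

**Lemma 3** (Moment comparison). *For every $x$,*
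$$|a_0-\alpha_0|\lesssim\frac1s+\varepsilon^2\alpha_0,\qquad|a_1-\alpha_1|\lesssim\frac1m+\varepsilon^2\sqrt{\alpha_0\alpha_2},\qquad|a_2-\alpha_2|\lesssim\frac s{m^2}+\varepsilon^2\alpha_2 .$$

*Proof.* We first prove an inequality of Koksma type. If $\phi\ge0$ is bounded and its superlevel sets are intervals, then
$$\Big|\sum_{b:\,n_b=j}w_b\phi(\mu_b)-B\nu_j\int\phi\,dG\Big|\lesssim\sup\phi+\varepsilon^2B\nu_j\int\phi\,dG. \tag{9}$$
By integrating over superlevel sets, it suffices to treat the indicator of an interval $E$. The bins with $\mu_b\in E$ form a run. The sets where $\eta$ lies below, in and above $E$ are three consecutive intervals, and all but at most two bins are contained in one of them. The mass of the run is therefore $G(E)+O(1/B)$, and Lemma 1 gives (9).

For $x=k/j$, apply (9) to the restrictions of $\beta_{j,k}(p)|p-x|^i$ to $p<x$ and to $p\ge x$. Both are log-concave, and their suprema are $O(s^{i-1}/m^i)$ by Lemma 2. This proves the lemma with $\beta_{j,k}(\mu_b)$ in place of $r_b(x)$, where for $i=1$ we also use Cauchy–Schwarz.

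Finally, (7) gives
$$r_b(x)-\beta_{j,k}(\mu_b)=(\eta_b-\mu_b)\big(\beta_{j-1,k-1}(\mu_b)-\beta_{j-1,k}(\mu_b)\big).$$
Since $\sum_b(\eta_b-\mu_b)\le1$, Lemma 2 shows that the replacement changes $a_i$ by $O(s^{i-1}/m^i)$. ∎

### B.3 Mean and variance given the boundaries

Let $\chi(\lambda)=(1-\psi(\lambda))/\lambda$. We have
$$\psi(\lambda)=\int_0^1e^{-\lambda u}du,\qquad\chi(\lambda)=\int_0^1(1-u)e^{-\lambda u}du .$$
Both functions are decreasing and of order $1/(1+\lambda)$, with derivatives $O((1+\lambda)^{-2})$. For $a=(a_0,a_1,a_2)$, put
$$F(a)=a_2\psi(a_0)+a_1^2\chi(a_0),\qquad H(a)=a_2-F(a)=(a_0a_2-a_1^2)\chi(a_0).$$
The definitions in Section 4.1 give $B\mathcal K=\sum_xF(\alpha(x))$ and $B\mathcal T=\sum_xH(\alpha(x))$.

**Lemma 4** (One forecast value). *Let $\xi_b\sim\operatorname{Bernoulli}(r_b)$ be independent, with $r_b\le\rho$. Let $|w_b-1|\le\varepsilon'\le1/2$ and $e_b\in\mathbb R$. Put $a_i=\sum_br_bw_be_b^i$ and $W=\sum_b\xi_bw_b$. With $0/0=0$,*
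$$\mathbb E\frac{(\sum_b\xi_bw_be_b)^2}W=F(a)+O\Big((\varepsilon'+\rho)\frac{a_2}{1+a_0}\Big).$$

*Proof.* Assume $a_0>0$, and let $\zeta=\varepsilon'+\rho$. Put
$$f_b=e_b-a_1/a_0,\qquad Q=\sum_b\xi_bw_bf_b,\qquad v=\sum_br_bw_bf_b^2=a_2-a_1^2/a_0 .$$
Since $\mathbb EQ=0$, the expectation in the lemma equals $a_1^2/a_0+\mathbb E[Q^2/W]$. It remains to show that
$$\mathbb E[Q^2/W]=v\psi(a_0)+O\big(\zeta v/(1+a_0)\big).$$

*Case $\zeta\ge1/10$.* It suffices to prove $\mathbb E[Q^2/W]\lesssim v/(1+a_0)$. Cauchy–Schwarz gives $Q^2/W\le\sum_b\xi_bw_bf_b^2$, which settles $a_0\le6$. For $a_0>6$, Chebyshev's inequality gives
$$\mathbb P[W-\xi_bw_b<a_0/2]\lesssim1/a_0. \tag{10}$$
Splitting according to whether $W\ge a_0/2$, and using $\mathbb EQ^2\le3v/2$, we get
$$\mathbb E\frac{Q^2}W\le\frac{2\,\mathbb EQ^2}{a_0}+\sum_br_bw_bf_b^2\,\mathbb P[W-\xi_bw_b<a_0/2]\lesssim\frac v{a_0}.$$

*Case $\zeta<1/10$.* Let $\Phi(t)=\mathbb Ee^{-tW}$. After tilting by $e^{-tW}$, the $\xi_b$ remain independent, with means
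$$\tilde r_b=\frac{r_be^{-tw_b}}{1-r_b(1-e^{-tw_b})}\le r_b .$$
Since $1/W=\int_0^\infty e^{-tW}dt$,
$$\mathbb E\frac{Q^2}W=\int_0^\infty\Phi(t)\Big[\sum_b\tilde r_b(1-\tilde r_b)w_b^2f_b^2+\Big(\sum_b\tilde r_bw_bf_b\Big)^2\Big]dt. \tag{11}$$
Write $u=1-e^{-t}$. By concavity, $1-e^{-tw_b}$ lies between $u$ and $w_bu$. Together with $y\le-\log(1-y)\le y/(1-y)$, this yields
$$|\log\Phi(t)+a_0u|\le2\zeta a_0u,\qquad e^{-2\zeta t}r_be^{-t}\le\tilde r_b\le e^{2\zeta t}r_be^{-t}.$$

The first part of the integrand in (11) is therefore $ve^{-t-a_0u+\kappa}$ with $|\kappa|\le2\zeta(1+t+a_0u)$. Without $\kappa$, its integral is exactly $v\psi(a_0)$. As $u\ge\min(t,1)/2$, the error is at most a constant times
$$\zeta v\int_0^\infty e^{-(t+a_0u)/2}dt\lesssim\frac{\zeta v}{1+a_0}.$$
For the second part, $\sum_br_bw_bf_b=0$ and Cauchy–Schwarz give $|\sum_b\tilde r_bw_bf_b|\lesssim\zeta te^{-4t/5}\sqrt{a_0v}$. Its contribution to (11) is $O(\zeta^2a_0v/(1+a_0)^3)$. ∎

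**Lemma 5** (Concentration).
$$\operatorname{Var}_*T\lesssim\frac Ln\mathbb E_*T+n^{-5},\qquad\operatorname{Var}_*R^{\rm cal}\lesssim\frac Ln\Big(\mathbb E_*R^{\rm cal}+\frac1B\sum_xF(a(x))\Big)+n^{-5}.$$

*Proof.* The Efron–Stein inequality [BLM13, Theorem 3.1] states that a function $U$ of independent variables satisfies $\operatorname{Var}U\le\sum_b\mathbb E(U-U_b)^2$, whenever $U_b$ does not depend on the $b$-th variable. We obtain $U_b$ by deleting bin $b$ and keeping the other weights.

Let $e_b=\mu_b-\hat\mu_b$ and $\bar e_b=\bar\mu_b-\hat\mu_b$. Let $W_b$ be the sum of $w_c$ over the group of bins tied with $b$, including $b$. Deleting $b$ lowers $BT$ and $BR^{\rm cal}$ by, respectively,
$$\frac{w_bW_b}{W_b-w_b}(e_b-\bar e_b)^2\qquad\text{and}\qquad w_b\bar e_b(2e_b-\bar e_b)-\frac{w_b^2}{W_b-w_b}(e_b-\bar e_b)^2 .$$
If $b$ is alone in its group, the terms with fractions are zero. Otherwise $W_b-w_b\asymp W_b$.

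By (4) and Hoeffding's inequality, $\max_b|e_b|\lesssim\varepsilon$ except with probability $n^{-10}$. The squares of the two changes are then $O(\varepsilon^2(e_b-\bar e_b)^2)$ and $O(\varepsilon^2(\bar e_b^2+e_b^2/W_b))$. We have $\sum_b(e_b-\bar e_b)^2\lesssim BT$ and $\sum_b\bar e_b^2\lesssim BR^{\rm cal}$. Also, by (10),
$$\mathbb E_*\sum_b\frac{e_b^2}{W_b}\lesssim\sum_x\frac{a_2}{1+a_0}\lesssim\sum_xF(a).$$
Divide by $B^2$ and use $\varepsilon^2/B\asymp L/n$. ∎

### B.4 Completing the proof of Theorem 1

We suppress the terms $O(n^{-10})$ from (8), which remain negligible after summation. Since $s\le\sqrt m$, (8) gives
$$\frac s{m^2}\le\frac\delta m,\qquad\Big(\varepsilon+\frac1s\Big)a_2\lesssim\frac\delta ma_0,\qquad\Big(\varepsilon+\frac1s\Big)\alpha_2\lesssim\frac\delta m\alpha_0. \tag{12}$$
Lemma 3 gives $1+a_0\asymp1+\alpha_0$. It also shows that $\psi(a_0)/\psi(\alpha_0)$ and $\chi(a_0)/\chi(\alpha_0)$ are $1+O(\varepsilon^2+1/s)$.

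**Step 1. Summing over forecast values.** The quantity $BR^{\rm cal}$ is the sum over $x$ of the ratio in Lemma 4, with $\xi_b=\mathbb 1\{\hat\mu_b=x\}$, $e_b=\mu_b-x$ and $\rho\lesssim1/s$. By (12) and $\sum_x\min(1,a_0)\lesssim\min(m,B)$,
$$\mathbb E_*R^{\rm cal}=\frac1B\sum_xF(a)+O\Big(\frac\delta{m+B}\Big). \tag{13}$$
Since $\mathbb E_*D=B^{-1}\sum_xa_2$, the same formula holds for $\mathbb E_*T$ with $H$ in place of $F$.

**Step 2. The tie term.** Insert Lemma 3 into $H(a)=(a_0a_2-a_1^2)\chi(a_0)$. Use $|a_1|/m\le a_0s/m^2+a_2/s$, and the same inequality for $\alpha$. This gives
$$|H(a)-H(\alpha)|\lesssim\frac s{m^2}(a_0+\alpha_0)+\Big(\varepsilon^2+\frac1s\Big)(a_2+\alpha_2)\lesssim\frac\delta m(a_0+\alpha_0).$$
Summing over $x$, we obtain
$$|\mathbb E_*T-\mathcal T|\lesssim\delta/m. \tag{14}$$

**Step 3. The calibration risk.** We claim that
$$|\mathbb E_*R^{\rm cal}-\mathcal K|\lesssim\delta\Big(\mathcal K+\frac1{m+B}+\frac1{m^2}\Big)+\frac1n. \tag{15}$$
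For $B\le m$, this follows from (6), (14) and $\mathcal K+\mathcal T=\mathbb E(\hat\Theta-\Theta)^2=V/m+O(m^{-2})$.

For $B>m$, we compare $F(a)$ and $F(\alpha)$ directly. Lemma 3 and (12) give
$$
\begin{aligned}
|a_2\psi(a_0)-\alpha_2\psi(\alpha_0)|&\lesssim\frac s{m^2}+\Big(\varepsilon^2+\frac1s\Big)\frac{\alpha_2}{1+\alpha_0}\lesssim\frac\delta m,\\
\alpha_1^2|\chi(a_0)-\chi(\alpha_0)|&\lesssim\frac{\alpha_1^2(1/s+\varepsilon^2\alpha_0)}{(1+\alpha_0)^2}\lesssim\frac\delta m+\delta F(\alpha),\\
|a_1^2-\alpha_1^2|\chi(a_0)&\lesssim\frac{\delta\alpha_1^2+\delta^{-1}(a_1-\alpha_1)^2}{1+\alpha_0}\lesssim\delta F(\alpha)+\frac{m^{-2}+\varepsilon^4\alpha_2}\delta .
\end{aligned}
$$
The last fraction is at most $\delta(1+\alpha_2)/m$, because $\delta^2=L^6/m$. Sum over the $2m+1$ values of $x$ and use $\sum_x\alpha_2\le B/m$. With (13), this proves (15).

**Step 4. Conclusion.** Let $\Delta$ be the right side of (15). Lemma 5, (13) and (15) show that the conditional standard deviation of $R^{\rm cal}$ is at most a constant times
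$$\sqrt{(\mathcal K+\Delta)L/n}\le\sqrt{\mathcal KL/n}+\Delta+L/n .$$
This proves (1). In the same way, Lemma 5 and (14) prove (2). ∎

## C Proof of Theorem 2

From here on, $e=\hat\Theta-\Theta$. The binomial moment formulas give
$$\mathbb E[e^2\mid\Theta,N]=\sigma^2(\Theta)/N,\qquad\mathbb E[e^4\mid\Theta,N]\le\sigma^2(\Theta)/m^2. \tag{16}$$

### C.1 A Fisher information bound

For a finite measure $G$, let
$$\mathcal C_j(G)=\sum_k\frac{\big(\int(p-k/j)\beta_{j,k}\,dG\big)^2}{\int\beta_{j,k}\,dG}.$$
For a probability measure, this is the value of $\mathcal C$ when $N\equiv j$. The functional is homogeneous and, by Cauchy–Schwarz, subadditive and at most $G([0,1])/j$. Since $\hat\Theta$ determines $N$ unless $\hat\Theta\in\{0,1\}$,
$$0\le\sum_j\nu_j\mathcal C_j-\mathcal C\le\mathbb E\big[e^2;\ \hat\Theta\in\{0,1\}\big]. \tag{17}$$

**Lemma 6.** *If $G$ has a density $g$ that is Lipschitz on $[0,1]$ and $J(g)<\infty$, then $j^2\mathcal C_j\le J(g)$ and $j^2\mathcal C_j\to J(g)$.*

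*Proof.* Normalize $G$ to have mass one, and take $N\equiv j$. We have $\sigma^2\beta_{j,k}'=(k-jp)\beta_{j,k}$, and $\sigma^2g$ vanishes at $0$ and $1$. Integration by parts gives
$$j(\Theta^\circ-\hat\Theta)=\mathbb E[\ell(\Theta)\mid S],\qquad\ell=(\sigma^2g)'/g,$$
where we use that $(\sigma^2g)'=0$ almost everywhere on $\{g=0\}$. Since $\mathbb E\ell(\Theta)^2=J(g)$, Jensen's inequality gives the bound. For the limit, realize $S$ from the first $j$ terms of an infinite Bernoulli$(\Theta)$ sequence. The sum is sufficient and the sequence determines $\Theta$, so $L^2$ martingale convergence applies. ∎

### C.2 Completing the proof of Theorem 2

**Part (a).** Let $S'$ count the successes in the first $N-1$ trials. Exchangeability of the trials gives, for any function $\phi$,
$$\mathbb E\Big[\sigma^2(\Theta)\Big(\phi\Big(\frac{S'+1}N\Big)-\phi\Big(\frac{S'}N\Big)\Big)\Big]=\mathbb E[e\,\phi(\hat\Theta)]\le\sqrt{\mathcal C}\,\sup|\phi|. \tag{18}$$
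Taking $\phi(x)=x$ shows that $\mathcal C\gtrsim V^2/m^2$.

Let $\mathcal H=\{x:q(x)>n^{-1/3}\}$, so that $|\mathcal H|\le n^{1/3}$. Since $\mathbb Ee^2\ge V/(2m)$, one of two cases occurs.

Suppose first that $\mathbb E[e^2;\hat\Theta\notin\mathcal H]\ge V/(4m)$. As $1/(1+\lambda)\le\psi(\lambda)\le1$,
$$\mathcal K\ge\mathbb E\big[e^2\psi(Bq(\hat\Theta))\big]\ge\frac V{4m(1+Bn^{-1/3})}\ge\frac V{4(m+n^{2/3})}.$$

Otherwise $\mathbb E[e^2;\hat\Theta\in\mathcal H]\ge V/(4m)$. Cauchy–Schwarz and (16) then give $\mathbb E[\sigma^2(\Theta);\hat\Theta\in\mathcal H]\ge V^2/16$. Apply (18) to $\phi(x)=\sum_{y\in\mathcal H}\operatorname{sign}(x-y)$. The increment in (18) is nonnegative, and it is at least one when $\hat\Theta\in\mathcal H$. Hence $n^{1/3}\sqrt{\mathcal C}\ge V^2/16$. This proves (3).

Now divide (1) by $\mathcal K$. Using (3) and $n^{2/3}/(m+B)\lesssim m^{1/3}$, we obtain
$$\mathbb E\Big|\frac{R^{\rm cal}}{\mathcal K}-1\Big|\lesssim V^{-4}\bigg(\frac{L^3}{m^{1/6}}+\sqrt{\frac L{\min(B,n^{1/3})}}\bigg)$$
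for all large $n$ in an admissible sequence. The right side tends to zero.

**Part (b).** The lower bound follows from (a). For $B\le n^{1/3}$, the upper bound follows from $R^{\rm cal}\le D$ and (6).

For $B>n^{1/3}$, let $w=\frac12\min(1,Bn^{-2/3})$. Take $g(p)\propto\cos^2(\pi(p-\frac12)/w)$ on $|p-\frac12|\le w/2$. Then $V\ge3/16$ and $J(g)\lesssim w^{-2}$. By (17) and Lemma 6, $\mathcal C\lesssim n^{-2/3}+m^{-2}$.

The values $x=0,1$ have exponentially small probability. For other $x$, the negative logarithm of the posterior density has second derivative at least $m$. The Brascamp–Lieb inequality [BL76] bounds the variance of such a density by $1/m$. Lemma 2 gives $q(x)\lesssim m^{-1/2}\exp(-c'\sqrt m\operatorname{dist}(x,\operatorname{supp}G))$ for a constant $c'>0$. Since $B\ge\sqrt m$,
$$\sum_x\min(1,Bq(x))\lesssim mw+\sqrt m\log(2+B/\sqrt m)\lesssim n^{1/3}.$$
Therefore
$$\mathcal K-\mathcal C=\frac1B\sum_x\operatorname{Var}(\Theta\mid\hat\Theta=x)\big(1-\exp(-Bq(x))\big)\lesssim\frac{n^{1/3}}{mB}\lesssim n^{-2/3},$$
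and (a) gives the upper bound.

**Part (c).** The upper bound follows from $R^{\rm sha}\le A+D$, (5) and (6). For uniform $G$ we have $A=\sum_b\pi_b^3/12\ge1/(12B^2)$, which is the required lower bound when $B\le n^{1/3}$.

For $B>n^{1/3}$, take $G$ uniform on $E=[\frac12,\frac12+m^{-1/2}]$, so that (A3) holds with $K=1$. Choose $j$ with $\nu_j\ge1/2$. There are $\asymp\sqrt m$ values $x=k/j$ in $E$. For each, Stirling's formula gives $\beta_{j,k}\asymp m^{-1/2}$ throughout $E$. Thus $q(x)\asymp m^{-1/2}$, $Bq(x)\gtrsim1$ and $\operatorname{Var}(\Theta\mid\hat\Theta=x)\asymp1/m$. It follows that $\mathcal T\gtrsim1/m$, while the error in (2) is $o(1/m)$. ∎

## D Proof of Theorem 3

**Step 1. The term $\mathcal C$.** Since $g$ is bounded, the right side of (17) is $O(m^{-3})$. If $[p_0,p_1]=[0,1]$, then $J(g)$ is finite because $g$ is bounded below, and positive because $\sigma^2g$ is not constant. Lemma 6 gives $\mathcal C\sim J(g)/m^2$.

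Otherwise, let $\omega(p)=\min\{1,\sqrt m\operatorname{dist}(p,\mathbb R\setminus[p_0,p_1])\}$. Then $J(g\omega^2)\lesssim1+\int(\omega')^2\lesssim\sqrt m$, and $g(1-\omega^2)$ has mass $O(m^{-1/2})$. Subadditivity and Lemma 6 give $\mathcal C_j\lesssim m^{-3/2}$ for $j\in\{m,m+1\}$.

For the lower bound, take an endpoint of $[p_0,p_1]$ that lies in $(0,1)$. With probability $\gtrsim m^{-1/2}$, $\Theta$ is within $m^{-1/2}$ of it. Given this, the central limit theorem shows that $\hat\Theta$ falls at least $m^{-1/2}$ outside $[p_0,p_1]$ with probability bounded below. Since $\Theta^\circ\in[p_0,p_1]$, we get $\mathcal C\gtrsim m^{-3/2}$.

**Step 2. The terms involving $\psi$.** Let $\lambda=B^2/n$, and let $\Psi$ be either $\psi$ or $1-\psi$. In both cases $y\Psi(y)$ increases and $\Psi(y)/y$ decreases, so
$$\Psi(ty)/\Psi(y)\ \text{ lies between $t$ and $1/t$.} \tag{19}$$
We claim that
$$\mathbb E\big[(\Theta-\Theta^\circ)^2\Psi(Bq(\hat\Theta))\big]=\frac1m\sum_j\nu_j\mathbb E\big[\sigma^2(\Theta)\Psi(\nu_j\lambda g(\Theta))\big]+o\Big(\frac{\Psi(\lambda)}m\Big). \tag{20}$$
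By (19) and $\max_j\nu_j\ge1/2$, the main term has order $\Psi(\lambda)/m$. So (20) gives
$$\mathcal K-\mathcal C\sim\mathcal W,\qquad\mathcal T\sim VB/n-\mathcal W\asymp\min(1,\lambda)/m .$$

To prove (20), let $\tau_*=c_1L/\sqrt m$ and $E=[p_0+\tau_*,p_1-\tau_*]$. By Lemma 2, values $x$ farther than $\tau_*$ from $[p_0,p_1]$ contribute $O(n^{-9})$. There are $O(L\sqrt m)$ other values outside $E$. Each has $q(x)\lesssim1/m$, so by (8) it contributes $O(\tau_*^2\Psi(\lambda)/m)$. Their total is $O(\delta\Psi(\lambda)/m)$, which is negligible.

For $x=k/j\in E$,
$$q(x)=\frac{\nu_jg_j(k)}{j+1},\qquad g_j(k)=(j+1)\int\beta_{j,k}\,g\,dp .$$
Since $(j+1)\beta_{j,k}$ is a probability density, Lemma 2 shows that $g_j(k)$ lies between two positive constants. Under a uniform prior, $g_j(S)$ is the conditional expectation of $g(\Theta)$, so it converges to $g(\Theta)$ by martingale convergence. This convergence persists under the absolutely continuous prior $G$.

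Now condition on $N=j$. The event $\hat\Theta\in E$ has probability tending to one. On that event, (19) shows that
$$\frac{\nu_j\Psi(Bq(\hat\Theta))}{\Psi(\lambda)}\qquad\text{and}\qquad\frac{\nu_j\Psi(\nu_j\lambda g(\Theta))}{\Psi(\lambda)}$$
are bounded, and that their difference tends to zero in probability. Since $m\mathcal C_j\to0$ by Step 1, we may replace $m(\Theta-\Theta^\circ)^2$ by $me^2$ there, at a cost $o(1)$ in $L^1$. By (16), $me^2$ is bounded in $L^2$ and has conditional mean $\sigma^2(\Theta)+O(1/m)$. This proves (20).

**Step 3. Conclusion.** Theorem 2(a) gives $R^{\rm cal}\simeq\mathcal W+\mathcal C$. Under (A4), $\eta$ is $C^1$ with $\eta'=1/g(\eta)$. On $\Omega$ all bins have length $(1+o(1))/B$, so
$$A\simeq\frac1{12B^2}\int_0^1(\eta')^2\,du=\frac1{12B^2}\int_{p_0}^{p_1}\frac{dp}g .$$
Finally, $B^{-2}+\min(1,\lambda)/m\gtrsim\max(m^{-4/3},n^{-4/5})$. Hence the right side of (2) is $o(B^{-2}+\mathcal T)$, which proves the formula for $R^{\rm sha}$. ∎

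## E Proof of Theorem 4

**Step 1. Reduction to a Bayes risk.** The sequence is admissible, and $N\equiv m$. Let $\mathcal M_m(G)=\mathbb E(\Theta-\Theta^\circ)^2=V/m-\mathcal C_m(G)$. By (16), Cauchy–Schwarz and $\mathbb E\psi(Bq(\hat\Theta))\le(m+1)/B$,
$$0\le\mathcal M_m-\mathcal T\le\mathbb E\big[e^2\psi(Bq(\hat\Theta))\big]\le\frac1m\sqrt{\frac{m+1}B}=o(1/m).$$
Together with (2), (5) and (6), this gives
$$\varrho_m=m\mathcal M_m/V+o(1). \tag{21}$$

**Step 2. Continuity in $G$, and part (a).** For any two priors and all $m$, we claim that
$$m\,|\mathcal M_m(G)-\mathcal M_m(G')|\lesssim\|G-G'\|_{\rm TV}^{1/2}, \tag{22}$$
with a universal constant. Fix $t\ge1$ and project the posterior mean under $G'$ onto $[\hat\Theta-t/\sqrt m,\hat\Theta+t/\sqrt m]$. If $|e|\le t/\sqrt m$, this does not increase its error. Otherwise the new error is at most $2|e|$. By (16), its risk under $G'$ rises by $O(1/(mt^2))$. Its risk at every fixed parameter is $O(t^2/m)$. Therefore
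$$m\mathcal M_m(G)\le m\mathcal M_m(G')+O\big(t^{-2}+t^2\|G-G'\|_{\rm TV}\big).$$
Optimizing over $t$ and exchanging the priors proves (22).

An absolutely continuous $G$ is a total variation limit of laws satisfying (A4), for which $m\mathcal C_m\to0$. A discrete $G$ is a limit of finitely supported laws. For those, rounding $\hat\Theta$ to the nearest atom has exponentially small risk. Part (a) now follows from (21) and (22).

**Step 3. Summing the Bayes risks.** By (22), it suffices to prove the limit of $\sum_{m\le M}\mathcal M_m/\log M$ after conditioning $G$ on $[a,1-a]$, where $a>0$ is small and neither endpoint is an atom. This leaves the local dimension unchanged at interior points. Constants may now depend on $a$.

Let $P_p^M$ be the law of $M$ Bernoulli$(p)$ trials and $P_G^M$ its mixture over $G$. Let $\Theta_m^\circ\in[a,1-a]$ be the posterior mean after $m$ trials. The chain rule for relative entropy gives
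$$\Delta_M(p):=\operatorname{KL}(P_p^M\,\|\,P_G^M)=\sum_{m=0}^{M-1}\mathbb E\big[\operatorname{kl}(p,\Theta_m^\circ)\mid\Theta=p\big].$$
For $p,y\in[a,1-a]$ we have $2\sigma^2(p)\operatorname{kl}(p,y)=(p-y)^2+O(|p-y|^3)$. Also $\mathbb E|\Theta-\Theta_m^\circ|^3\le8\,\mathbb E|e|^3\lesssim m^{-3/2}$, which is summable. Hence
$$\sum_{m\le M}\mathcal M_m=2\,\mathbb E[\sigma^2(\Theta)\Delta_M(\Theta)]+O(1). \tag{23}$$

**Step 4. The local dimension.** Write $G_p(r)=G([p-r,p+r])$. Restricting the mixture to the parameters within $M^{-1/2}$ of $p$ and applying Jensen's inequality gives
$$0\le\Delta_M(p)\le-\log G_p(M^{-1/2})+O(1). \tag{24}$$
Covering $[0,1]$ by intervals of length $r$ shows that $\mathbb P[G_\Theta(r)\le y]\le y(1+1/r)$. Consequently,
$$\mathbb P\big[-\log G_\Theta(M^{-1/2})\ge t\log M\big]\le2M^{1/2-t}.$$
Thus $d(\Theta)\le1$ almost surely, and $\Delta_M(\Theta)/\log M$ is uniformly integrable.

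For a lower bound, put $r=M^{-1/2}\log M$ and consider the event that the success frequency lies within $r$ of $p$. By Hoeffding's inequality, it has probability $1-o(1)$ under $P_p^M$, and at most $G_p(2r)+2\exp(-2\log^2M)$ under $P_G^M$. The data processing inequality gives
$$\Delta_M(p)\ge(1-o(1))\log\frac1{G_p(2r)+2\exp(-2\log^2M)}-\log2 .$$
With (24), this shows that $\Delta_M(\Theta)/\log M\to d(\Theta)/2$ almost surely, and hence in $L^1$. Substituting into (23) and using (21) proves part (b). ∎
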